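# THE SIZE OF PERFECT MODELS FOR SATURATED CONDITIONAL INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

A probability model is perfect for a list of independence statements if it satisfies the consequences of the list and nothing else. This article asks how many values the attributes of such a model must have when the listed statements are saturated. For $n$ attributes, the following results are obtained: (1) binary perfect models need not exist, even when $n=4$, (2) the number of values needed in the worst case is of order $2^n/n^{5/2}$, to within a factor of $\log n$, (3) if the list may also contain functional dependencies, this number is of order exactly $2^n/(n^{3/2}\log n)$ and (4) the latter is also the exact order of the worst-case number of rows in a smallest Armstrong relation, for which the classical bounds differ by a factor of $n^2$.

*AMS subject classifications.* Primary 60A05, 62H22; secondary 05D05, 68P15.

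*Key words and phrases.* Conditional independence, perfect models, Armstrong relations, closure systems.

**1. Introduction.** Geiger and Pearl (1993) proved that every set of conditional independence statements has a perfect probability model. Their construction multiplies together one counterexample for each statement that is not entailed. Every factor enlarges the domains, which may become doubly exponential in the number of attributes. For saturated statements, those that mention all the attributes, this growth looks wasteful, because each counterexample can be taken to be binary. Their summary table leaves open whether the perfect model can be binary too. Among strictly positive models it can: saturated statements then describe an undirected graph, and every graph is realized exactly by binary variables [Peña (2009)].

Without positivity, the question to ask is quantitative. *How many values per attribute suffice to realize exactly the consequences of any set of saturated statements?* We show that the answer is $2^n/n^{5/2}$ up to a logarithmic factor, and we find its exact order when functional dependencies are allowed as well.

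The closest earlier work concerns Armstrong relations, the perfect models of database theory. Write
$$N=\binom{n}{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n).$$
Every set of functional dependencies has an Armstrong relation with at most $(1+o(1))N$ rows, and some sets need about $N/n^2$ rows or more [Demetrovics and Gyepesi (1983) and Beeri, Dowd, Fagin and Statman (1984)]. To our knowledge, neither order of magnitude has since been improved. We improve both, to $N/(n\log n)$. Sharper results are known for the symmetric case in which the minimal keys are all the sets of one size, both for the number of rows [Demetrovics, Füredi and Katona (1985)] and for the number of values [Katona, Sali and Schewe (2008) and Chee, Zhang and Zhang (2015)].

Section 2 fixes terminology, and Section 3 settles the binary case. Section 4 proves the lower bounds. Section 5 reduces the upper bounds to the construction of certain tables, which occupies Sections 6 and 7. Section 8 assembles the main theorem, and Section 9 tabulates the results.

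**2. Preliminaries.** Logarithms are to base 2, and the constants implicit in $O$, $\Omega$ and $\Theta$ are absolute. A *probability model* over a finite set $U$ of attributes consists of a finite domain $d(u)$ for each $u\in U$ and a distribution on the product of these domains.

DEFINITION. A *statement* is an expression $I(X,Y|Z)$, where $X,Y,Z\subseteq U$ and $Z$ is disjoint from $X\cup Y$. It *holds* if $X$ and $Y$ are independent given each value of $Z$ that has positive probability. It is an *independence statement* if $X\cap Y=\emptyset$, and it is *saturated* if $X\cup Y\cup Z=U$.

The *functional dependency* $Z\to X$ says that $X$ is almost surely a function of $Z$. We identify it with the equivalent saturated statement $I(X,U\setminus Z|Z)$. The set $Z$ is a *key* if $Z\to U\setminus Z$ holds.

DEFINITION. A set $\Sigma$ of statements *entails* $\sigma$ if $\sigma$ holds in every model of $\Sigma$. A model is *perfect* for $\Sigma$ if the statements that hold in it are exactly those entailed by $\Sigma$. Let $q(n)$ be the least $q$ such that every set of saturated independence statements over $n$ attributes has a perfect model with at most $q$ values in each domain. Let $q^*(n)$ be the same quantity when $\Sigma$ may also contain functional dependencies.

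One could demand perfection only for statements of the kind allowed in $\Sigma$. Our lower bounds use no more than this, so all the results hold under either reading.

DEFINITION. A *table* is a finite array of symbols with distinct rows and with one column for each attribute. The *agree set* of two rows is the set of columns in which they are equal. An *Armstrong relation* for a set of functional dependencies is a table that satisfies exactly the functional dependencies entailed by that set. Let $\operatorname{arm}(n)$ be the least number of rows that always suffices for $n$ attributes.

A symbol is *private* if it occurs only once in its column. A *closure system* on a set $V$ is a family of subsets, called *closed*, that contains $V$ and is stable under intersection. The least closed set containing $S$ is denoted by $\operatorname{cl}(S)$.

DEFINITION. The statement $I(X,Y|Z)$ *splits* a set $T$ if $T$ meets $X$ and $Y$ but not $Z$. A nonempty set is *connected*, relative to $\Sigma$, if no member of $\Sigma$ splits it.

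The next proposition restates known completeness results [Geiger and Pearl (1993), Gyssens, Niepert and Van Gucht (2014) and Kenig and Suciu (2022)]. We include a proof of the form we need.

PROPOSITION 1. *Let $\Sigma$ be a set of saturated statements. Then (1) the union of two intersecting connected sets is connected and (2) a statement is entailed by $\Sigma$ iff it splits no connected set.*

PROOF. Suppose $I(X,Y|Z)\in\Sigma$ splits the union of two intersecting connected sets. A common element lies in $X\cup Y$, say in $X$. Neither set is split, so neither meets $Y$, a contradiction. This proves (1).

For a nonempty $T$, let the attributes in $T$ equal one fair bit and let the others be constant. This binary model satisfies exactly the statements that do not split $T$. Hence an entailed statement splits no connected set.

For the converse, fix a model of $\Sigma$. We claim that for every $S\subseteq U$, given $U\setminus S$, the maximal connected subsets of $S$ are mutually independent and the other attributes of $S$ are constant. This is trivial if $S$ is empty or connected. Otherwise some $I(X,Y|Z)\in\Sigma$ splits $S$, and $S\cap X$ and $S\cap Y$ are independent given $U\setminus S$. Under this conditioning $S\cap X\cap Y$ is constant, and the proper subsets $S_1=S\setminus Y$ and $S_2=S\setminus X$ are independent. Thus $S_k$ has the same law given $U\setminus S$ as given $U\setminus S_k$. Every connected subset of $S$ lies in $S_1$ or $S_2$, so the claim follows by induction. A statement that splits no connected set now holds by the claim, applied to the complement of its conditioning set. $\square$

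**3. Latent classes and binary models.** Let $U=V\cup\{u\}$ with $u\notin V$, and put
$$\Sigma_0=\{I(i,V\setminus\{i\}|u): i\in V\}.$$
These statements make the attributes of $V$ mutually independent given $u$. For a value $a$ of $u$ with positive probability, let $P_{a,i}$ be the law of $i$ given $u=a$. Let $E(a,b)$ be the set of $i\in V$ with $P_{a,i}=P_{b,i}$, and let $O(a,b)$ be the set of $i\in V$ for which the supports of these laws overlap. For $S\subseteq V$ and $j\in V\setminus S$, write
$$\sigma(S,j)=I(j,\,U\setminus(S\cup\{j\})\,|\,S).$$

LEMMA 2. *In a model of $\Sigma_0$, the statement $\sigma(S,j)$ holds iff $j\in E(a,b)$ whenever $S\subseteq O(a,b)$.*

PROOF. The law of $j$ given all the other attributes is $P_{a,j}$, where $a$ is the value of $u$. Thus $\sigma(S,j)$ says that $P_{a,j}=P_{b,j}$ whenever $a$ and $b$ can occur with a common value of $S$. By conditional independence, they can do so iff $S\subseteq O(a,b)$. $\square$

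COROLLARY 3. *For every $k\ge1$ there are $3k+1$ saturated independence statements over $2k+2$ attributes whose perfect models all satisfy $\binom{|d(u)|}{2}\ge 2^k$. In particular, some set of saturated independence statements over four attributes has no binary perfect model.*

PROOF. Let $V=\{x_1,y_1,\dots,x_k,y_k,z\}$, and add to $\Sigma_0$ the $k$ statements $\sigma(\{x_l,y_l\},z)$. Let $S$ consist of one element from each pair $\{x_l,y_l\}$. Then $U\setminus S$ is connected and is split by $\sigma(S,z)$. By Lemma 2, a perfect model has values $a\ne b$ with $S\subseteq O(a,b)$ and $z\notin E(a,b)$. The same values cannot serve two sets $S$, for $O(a,b)$ would then contain a pair $\{x_l,y_l\}$, forcing $z\in E(a,b)$. $\square$

The counterexamples in Proposition 1 are binary, so nothing changes if entailment is taken relative to binary models. The open entry in the table of Geiger and Pearl is therefore "No."

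**4. Lower bounds.** The classical lower bound on $\operatorname{arm}(n)$ counts tables, at $n^2$ bits per row. We construct constraints under which the useful content of a row takes only $O(n\log n)$ bits. They forbid random sets of many different sizes, and this prevents most rows from being close to many others. The use of a small sample as a fingerprint of the table is in the spirit of Kleitman and Winston (1982).

THEOREM 4. *There is a constant $c>0$ with the following property. Let $|V|=n$ be large, let $r=\lfloor n/2\rfloor$, and let $\mathcal G$ be a family of at least $N/n$ subsets of $V$ of size $r$. Then there is a nonempty $\mathcal A\subseteq\mathcal G$ such that every table whose maximal agree sets are the members of $\mathcal A$ has more than $c|\mathcal G|/(n\log n)$ rows.*

PROOF. Put $m=\lfloor c|\mathcal G|/(n\log n)\rfloor$ and $t_0=\lfloor n/(4\log n)\rfloor$. Then $N/n^3\le m\le|\mathcal G|$ and $n^{2t_0}\le2^{n/2}$.

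*Step 1: the family.* For $0\le t\le t_0$, *mark* each $(r-t)$-set with probability $n^{-t}/4$, all independently. Let $\mathcal A$ consist of the members of $\mathcal G$ that contain no marked set. The expected number of marked subsets of an $r$-set is at most $(1+1/n)^r/4<0.42$. By Markov's inequality, $|\mathcal A|\ge|\mathcal G|/2$ with probability at least $0.16$.

For each $t\le t_0$ we specify below a rule that decodes binary strings into families of $(r-t)$-sets. These rules do not depend on the marking. A given family with more than $4n^t(\ell+n)$ members is entirely unmarked with probability at most $e^{-\ell-n}$. There are $2^\ell$ strings of length $\ell$, and $\sum_{t,\ell}2^\ell e^{-\ell-n}=o(1)$. We may therefore fix a marking with $|\mathcal A|\ge|\mathcal G|/2$ such that
$$|\mathcal F|\le4n^t(\ell+n)\tag{1}$$
whenever a family $\mathcal F$ of unmarked $(r-t)$-sets is decoded from $\ell$ bits.

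Suppose a table $M$ with at most $m$ rows has $\mathcal A$ as its family of maximal agree sets. Add rows of private symbols until there are exactly $m$ rows. No subset of an agree set of $M$ is marked. After the symbols are renamed, each row can be written with $n^2$ bits.

*Step 2: the samples.* Fix $1\le t\le t_0$, and sample the rows independently with probability $\rho=n^{-2t-4}$. Let $\mathcal F_t$ be the family of $(r-t)$-sets contained in the agree set of two sampled rows. For a row $v$, let $D_t(v)$ count the other rows whose agree set with $v$ contains an $(r-t)$-set outside $\mathcal F_t$.

Consider an $(r-t)$-set $Y$, and let $a$ be the number of rows that coincide on $Y$ with some other row. There are at least $a/3$ disjoint pairs of rows that coincide on $Y$. Hence $Y\notin\mathcal F_t$ with probability at most $e^{-\rho^2a/3}$, and in that event $Y$ contributes at most $a^2$ to $\sum_vD_t(v)$. Since $a^2e^{-\rho^2a/3}\le5\rho^{-4}$, this sum has expectation at most $5N\rho^{-4}$. By Markov's inequality, we can fix a sample of at most $3\rho m$ rows for which
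$$\sum_vD_t(v)\le15N\rho^{-4}\le15\,m\,n^{8t+19}.\tag{2}$$

The decoding rule for $t\ge1$ reads a string as a list of sampled rows and returns $\mathcal F_t$. By (1), the number of $r$-sets that contain a member of $\mathcal F_t$ is at most
$$n^t\cdot4n^t(3\rho mn^2+n)\le12m/n^2+4n2^{n/2}.$$
Let $\mathcal A'$ consist of the members of $\mathcal A$ that contain no member of any $\mathcal F_t$. Summing over $t$ gives $|\mathcal A'|\ge|\mathcal G|/4$.

Call a row $v$ *heavy* if $D_t(v)>n^{8t+22}$ for some $t$, and *light* otherwise. By (2), at most $15t_0m/n^3\le m/n^2$ rows are heavy.

*Step 3: a short description.* We build a table $M'$ on the same $m$ rows, maintaining the property that entries of a column that are equal in $M'$ are equal in $M$. Initially the heavy rows are copied from $M$ and all other symbols are private.

Take the light rows $v$ in order. Suppose that, for some row $w$, the agree set of $v$ and $w$ is a set $Z\in\mathcal A'$ in $M$, but only a proper subset $Y$ of $Z$ in $M'$. Then make a *move* of size $t=|Z\setminus Y|$: in each column of $Z\setminus Y$, identify the symbol of $v$ with the symbol of $w$ wherever they occur. Pass to the next light row when no move is available. A move preserves the stated property and eliminates $t$ symbols, so the sizes of all moves sum to at most $mn$. At the end, every member of $\mathcal A'$ is an agree set of $M'$.

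We record the samples, the positions of the heavy rows and the heavy rows themselves, in $O(m)$ bits. We then record the moves, with a delimiter after each light row. A move is given by $t$, the $t$ columns and the row $w$. If $t>t_0$, we name $w$ with $n=O(t\log n)$ bits. If $t\le t_0$, then $Y\notin\mathcal F_t$, because $Y\subseteq Z\in\mathcal A'$. So $w$ is on the list of rows whose current agree set with $v$ in $M'$ is an $(r-t)$-set outside $\mathcal F_t$. The decoder can compute this list, and its length is at most $D_t(v)\le n^{8t+22}$. We give the position of $w$ on it.

In both cases a move of size $t$ costs $O(t\log n)$ bits. The whole record thus has length $\ell=O(mn\log n)=O(c|\mathcal G|)$. The decoding rule for $t=0$ rebuilds $M'$ and returns its agree sets of size $r$. These are unmarked and include $\mathcal A'$, so (1) gives $|\mathcal G|/4\le4(\ell+n)$. This is a contradiction if $c$ is small enough. $\square$

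COROLLARY 5. *Both $\operatorname{arm}(n)$ and $q^*(n)$ are $\Omega(N/(n\log n))$, even if only keys are prescribed, and $q(n)=\Omega(N/(n^2\log n))$.*

PROOF. Replacing $n$ by $n+1$ affects these bounds only by constant factors, so we may use $U=V\cup\{u\}$ with $|V|=n$.

First apply Theorem 4 to the family of all $r$-subsets of $V$. Declare every subset of $U$ that lies in no member of $\mathcal A$ to be a key. For $Z\in\mathcal A$ the set $U\setminus Z$ is connected, so $Z$ is not entailed to be a key. Thus, in an Armstrong relation, the maximal agree sets are exactly the members of $\mathcal A$, and Theorem 4 applies once column $u$ is deleted. The support of a perfect model is an Armstrong relation, and it has at most $|d(u)|$ rows because $\{u\}$ is a key. This proves the first two bounds.

For the third, identify $V$ with the integers modulo $n$. Following Graham and Sloane (1980), let $\mathcal G$ be a largest family of $r$-sets with a common sum. Then $|\mathcal G|\ge N/n$, and no two members share $r-1$ elements. Take $\mathcal A$ from Theorem 4, and let the closed sets be $V$ and the intersections of members of $\mathcal A$. Put
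$$\Sigma=\Sigma_0\cup\{\sigma(S,j): S\subseteq V,\ j\in\operatorname{cl}(S)\setminus S\}.$$
In a perfect model, Lemma 2 gives
$$\operatorname{cl}(S)\setminus S\subseteq E(a,b)\quad\text{whenever }S\subseteq O(a,b).\tag{3}$$
Taking $S=E(a,b)$ shows that every $E(a,b)$ is closed.

Let $Z\in\mathcal A$ and $j\in V\setminus Z$. The set $U\setminus Z$ is connected and is split by $\sigma(Z,j)$. Hence there are $a,b$ with $Z\subseteq O(a,b)$ and $j\notin E(a,b)$. For $i\in Z$ we have $\operatorname{cl}(Z\setminus\{i\})=Z$, so $i\in E(a,b)$ by (3). Thus $E(a,b)$ is a closed set other than $V$ that contains $Z$, and so it equals $Z$.

The distinct vectors $(P_{a,i})_{i\in V}$ therefore form a table, with distributions as symbols, whose maximal agree sets are the members of $\mathcal A$. It has at most $|d(u)|$ rows, and Theorem 4 completes the proof. $\square$

**5. Tables and perfect models.** Our perfect models will be mixtures of uniform distributions on product sets.

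DEFINITION. A *box table* is an array whose entries are nonempty finite sets of symbols. Its *width* is the larger of the number of rows and the largest number of symbols used in a column. For two rows $a,b$, let $E(a,b)$ be the set of columns where their entries are equal, and $O(a,b)$ the set where they overlap. These rows *exhibit* the set $O(a,b)$. A box table is *admissible* for a closure system on $V$ if, for any two rows, every set between $E(a,b)$ and $O(a,b)$ is closed and different from $V$.

An ordinary table is a box table whose entries are singletons. Its width is its number of rows, and it exhibits its agree sets. To *stack* tables is to place them one below another, after making their sets of symbols disjoint.

DEFINITION. A closed set is *extreme* if, for some set $B$ of one or two elements, it is maximal among the closed sets disjoint from $B$. Let $\operatorname{box}(n)$ be the least width that suffices, for every closure system on $n$ elements, for an admissible box table exhibiting all extreme sets. Let $\operatorname{tab}(n)$ be the same quantity for ordinary tables.

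THEOREM 6. *We have $\operatorname{arm}(n)\le\operatorname{tab}(n)$ and*
$$q(n)\le\sum_{k=0}^{n-1}(\operatorname{box}(k)+2),\qquad q^*(n)\le\sum_{k=0}^{n-1}(\operatorname{tab}(k)+2).$$

PROOF. A set of functional dependencies defines a closure system, in which $\operatorname{cl}(S)$ consists of the attributes that $S$ is entailed to determine. An admissible table satisfies the dependencies. If $x\notin\operatorname{cl}(S)$, then $S$ lies in an extreme set that omits $x$, and two rows exhibiting this set violate $S\to x$. This gives the first inequality.

Now let $\Sigma$ be a set of saturated statements over $U=\{u_1,\dots,u_n\}$. We use box tables if $\Sigma$ consists of independence statements, and ordinary tables otherwise.

We may assume that $U$ is connected. Otherwise, restrict the statements to each maximal connected set, take independent perfect models on these disjoint sets, and make the remaining attributes constant. A statement holds in this product iff each of its restrictions holds in the corresponding factor, that is, iff it splits no connected set.

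For each $j$, put $V_j=\{u_{j+1},\dots,u_n\}$. Call $Z\subseteq V_j$ closed if $Z=V_j$ or $\{u_j\}\cup(V_j\setminus Z)$ is connected. By Proposition 1 this is a closure system. Take an admissible table of least width that exhibits its extreme sets. Extend it to $U$ with private symbols in column $u_j$ and one constant symbol in each earlier column. If $\{u_j\}$ is connected, take also an ordinary table with two rows that differ only at $u_j$. Stack all these tables. The result has width at most the stated sum, and for any two of its rows
$$\text{every }T\text{ with }U\setminus O(a,b)\subseteq T\subseteq U\setminus E(a,b)\text{ is connected.}\tag{4}$$
Within one table this follows from the construction. For rows from different tables, $T=U$.

Given a probability vector $\lambda$ on the rows, let $P_\lambda$ choose a row according to $\lambda$ and then choose the attributes independently and uniformly from its entries.

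We first show that $P_\lambda$ satisfies each $I(X,Y|Z)\in\Sigma$. Fix a value of $Z$, and consider the rows compatible with it. Any two of them have $Z\subseteq O(a,b)$, so $U\setminus(E(a,b)\cup Z)$ is connected by (4). This set misses $X$ or $Y$. Thus any two of these rows are equal on $X$ or equal on $Y$. If the union of two equivalence relations is universal, then so is one of them. We may therefore suppose that all these rows are equal on $X$. If $X\cap Y=\emptyset$, then $X$ is conditionally independent of $Y$. If the table is ordinary, then $X$ is conditionally constant. In either case the statement holds.

Next let $I(X,Y|Z)$ be any statement not entailed by $\Sigma$. By Proposition 1 there are $x\in X$, $y\in Y$ and a set $T$, disjoint from $Z$, that is minimal among the connected sets containing $x$ and $y$. Let $u_j$ be its first element. If $T\ne\{u_j\}$, then $V_j\setminus T$ is extreme: take $B=\{x,y\}\setminus\{u_j\}$ or, if this is empty, any one element of $T\setminus\{u_j\}$. So in all cases two rows have $O(a,b)=U\setminus T$. Put weight $1/2$ on each, and condition on a value of $Z$ compatible with both. Then each of $x$ and $y$ identifies the row, and the statement fails.

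A statement holds for $P_\lambda$ iff certain polynomials in $\lambda$ vanish. Each of the finitely many statements not entailed by $\Sigma$ therefore holds only on a null subset of the simplex, and $P_\lambda$ is perfect for almost every $\lambda$. $\square$

**6. Fans of extreme sets.** From now on, fix a closure system on a set $V$ of large size $n$. We assume that $\emptyset$ is closed, since the elements of the least closed set can be deleted and later restored as constant columns. A stack of admissible tables is then admissible.

DEFINITION. The *core* of a closed set $Z$ is
$$W(Z)=\{i\in Z: Z\setminus\{i\}\text{ is not closed}\}.$$
An extreme set is *central* if its size lies between $0.4n$ and $0.6n$. A central set $Z$ is *rigid* if $|W(Z)|\ge n/4$, and *loose* otherwise. The *critical* sets are the central sets $Z$ together with the sets $Z\setminus\{i\}$ for $i\in W(Z)$.

Every set between $W(Z)$ and $Z$ is closed, being an intersection of closed sets. A critical set determines the central set it comes from, which is its closure.

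The next lemma finds many critical sets with a large common part. Its proof refines the random chain argument of Lubell (1966).

LEMMA 7. *Let $\Phi$ be a set of $\mu Nn^7>0$ pairs $(K,Q)$ of disjoint sets, where $|Q|=7$ and $K\cup Q$ is critical. Then $\mu=O(1)$, and some $K$ occurs in $\Omega(\mu^2n^7)$ of the pairs.*

PROOF. Order $V$ uniformly at random as $v_1,\dots,v_n$. Let $X$ consist of the last $\lfloor n/5\rfloor$ elements, and put
$$Q_0=\{v_1,\dots,v_7\},\qquad K_h=\{v_8,\dots,v_{7+h}\}\quad(0\le h\le H=\lfloor0.6n\rfloor).$$
Call $S$ *low* if $\operatorname{cl}(S)\cap X=\emptyset$. Subsets of low sets are low. Let $\alpha$ be the number of $h$ for which $K_h$ is low, and let $\beta\le\alpha$ be the number for which $K_h\cup Q_0$ is low. If $p_h$ is the probability that $\{v_1,\dots,v_h\}$ is low, then by symmetry
$$\mathbb E(\alpha-\beta)=\sum_{h=0}^H(p_h-p_{h+7})\le7.\tag{5}$$

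Let $(K,Q)\in\Phi$ and $h=|K|$. The event $(K_h,Q_0)=(K,Q)$ has probability at least $1/(Nn^7)$. The set $Z=\operatorname{cl}(K\cup Q)$ is maximal among the closed sets disjoint from some $B$ with $|B|\le2$, and it has at most one element outside $K\cup Q$. Given the event, with probability at least $c_0=6^{-3}$ we have $B\subseteq X$ while this extra element, if any, lies outside $X\cup\{v_{h+8}\}$. Then $K_h\cup Q_0$ is low. The closure of $K_{h+1}\cup Q_0$ properly contains $Z$, so it meets $B$, and therefore $\beta=h+1$.

These outcomes are disjoint for distinct pairs, since $(K,Q)=(K_{\beta-1},Q_0)$. Hence
$$\Pr[\beta\ge1\text{ and }(K_{\beta-1},Q_0)\in\Phi]\ge c_0\mu,$$
and in particular $\mu\le1/c_0$. By (5), the probability that $\alpha-\beta\ge14/(c_0\mu)$ is at most $c_0\mu/2$. There are $O(1/\mu)$ smaller values of $\alpha-\beta$, so for one such value $k$,
$$\Pr[\alpha>k\text{ and }(K_{\alpha-k-1},Q_0)\in\Phi]=\Omega(\mu^2).$$
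Fix $v_8,\dots,v_{7+H}$ and $X$ so that the conditional probability is at least as large. This fixes $\alpha$ and $K=K_{\alpha-k-1}$, while $Q_0$ remains uniform among the 7-subsets of at least $n/5$ elements. This $K$ is as required. $\square$

Each critical set gives $\Omega(n^7)$ pairs, so there are $O(N)$ critical sets. In other words, $\sum(1+|W(Z)|)=O(N)$, the sum being over central sets. Consequently,
$$\text{there are }O(N)\text{ central sets and }O(N/n)\text{ rigid sets.}\tag{6}$$
These estimates are variants of the bounds of Kleitman (1976) for union-free families and of Gunby, He, Narayanan and Spiro (2022) for antichain codes.

DEFINITION. Let $R\ge2$. An *$R$-fan* is a family $\{K\cup Q:Q\in L\}$ of extreme sets, where $L$ consists of at least $R^2$ subsets of $V\setminus K$ of a common size $s\le8$, and no element lies in more than $|L|/R$ members of $L$. It is *free* if $4\le s\le7$, $|L|\ge R^s$ and every set between $K$ and a member of the fan is closed.

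LEMMA 8. *There is a constant $\varepsilon>0$ with the following property. Let $\mathcal A$ be a family of central sets, and suppose that $R=\varepsilon\mu^{1/2}n$ is at least 2.*

1. *If $|\mathcal A|=\mu N$, then $\mathcal A$ contains an $R$-fan.*
2. *If $|\mathcal A|=\mu N$ and all members are loose, then $\mathcal A$ contains a free $R$-fan.*
3. *If $|\mathcal A|=\mu N/n$ and all members are rigid, then $\mathcal A$ contains an $R$-fan.*

*In each case $R\le n/2$.*

PROOF. In case 1, let $\Phi$ consist of all pairs $(Z\setminus Q,Q)$ with $Z\in\mathcal A$ and $Q$ a 7-subset of $Z$. In case 2, require also that $Q\cap W(Z)=\emptyset$. In case 3, take the pairs $(Z\setminus(Q\cup\{i\}),Q)$, where $|Q|=7$ and $Q\cup\{i\}$ is an 8-subset of $W(Z)$. In each case $|\Phi|=\Omega(\mu Nn^7)$.

Lemma 7 gives $\mu=O(1)$, a set $K$ and a family $L$ of $\Omega(\mu^2n^7)$ sets disjoint from $K$ whose unions with $K$ lie in $\mathcal A$. These are the sets $Q$ in cases 1 and 2, and the sets $Q\cup\{i\}$ in case 3. Any seven elements of a member of $L$ determine it. In case 3 this is because, together with $K$, they have closure $Z$. For small $\varepsilon$ we have $R\le n/2$ and $|L|>R^4n^3$.

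We now argue as in the sunflower lemma [Erdős and Rado (1960)]. While some element lies in more than $|L|/R$ members of $L$, keep only these members and transfer the element from them to $K$. After four such steps more than $n^3$ members would remain, each determined by any three of its elements, which is impossible. So the process stops after $k\le3$ steps, with
$$|L|\ge R^{4-k}n^3\ge R^{7-k}.$$
The result is an $R$-fan. In case 2 it has $s=7-k$, and $K$ contains the core of each member, so it is free. $\square$

**7. Three constructions.** Two rows suffice to exhibit any single closed set other than $V$. We now exhibit many sets per row.

LEMMA 9. *The members of an $R$-fan are all exhibited by an admissible table with $O(|L|/R)$ rows.*

PROOF. No element lies in all members of $L$, so $K$ is the intersection of the fan and is closed. Put $x=|L|/R$, so that $x\ge2$ and $|L|\le x^2$, and take $\lceil20x\rceil$ rows. Assign distinct pairs of rows to the members of $L$ so that intersecting members receive disjoint pairs. This can be done greedily: a member meets at most $8x$ others, which leaves at least $4x$ usable rows and hence more than $x^2$ usable pairs.

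Make the columns of $K$ constant. In each column of $Q\in L$, give the pair assigned to $Q$ a common symbol of its own. Let all other symbols be private. The pair assigned to $Q$ has agree set $K\cup Q$, and every unassigned pair has agree set $K$. $\square$

For free fans we gain a further logarithmic factor by letting a symbol be shared by a clique of rows rather than by a pair. The saving is of the kind found by Lupanov (1956) for coverings of Boolean matrices.

LEMMA 10. *For a free $R$-fan with $n/(\log n)^2\le R\le n/2$, there is an admissible table, with $m\ge2$ rows, that exhibits*
$$\Omega\!\left(\frac{mR\log n}{\log(n/R)}\right)$$
*distinct members of the fan.*

PROOF. *Step 1: addresses.* Partition $V\setminus K$ into $V_1$ and $V_2$, and let $F$ be the set of pairs $(e,i)$ with $e\subseteq V_1$, $i\in V_2$ and $e\cup\{i\}\in L$. A random partition shows that we can have $|F|\ge s2^{-s}|L|\ge|L|/20$. A random *address* is the first component of a uniformly random member of $F$. It contains a given element with probability at most $20/R$. Hence, for any fixed address $e_0$,
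$$\Pr[e\cap e_0\ne\emptyset]\le120/R,\qquad\Pr[e=e_0]\le n/|F|\le20n/R^4.\tag{7}$$

Disregard the pairs of $F$ whose first component occurs in fewer than $|F|/(4n^{s-1})$ pairs. Then disregard those whose second component occurs in fewer than $|F|/(4n)$ of the remaining pairs. At least $|F|/2\ge|L|/40$ pairs are left, so they involve at least $R/40$ elements $i$. For each such $i$, a random address $e$ satisfies
$$\Pr[(e,i)\in F]\ge\frac{|F|}{4n}\cdot\frac1{4n^{s-1}}\ge\delta,\qquad\text{where }\delta=\frac{(R/n)^7}{320}.\tag{8}$$
Choose a prime $p$ between $R/2000$ and $R/1000$, and identify $p-1$ of these elements with the nonzero elements of the field $\mathbb F_p$.

*Step 2: rows.* Put $g=\lfloor p^{1/5}\rfloor$. Choose a $g$-element set $A\subseteq\{1,\dots,(p-1)/2\}$ whose two-element subsets have distinct sums. A greedy choice works, since each new element must avoid at most $g^3$ values. These sums are distinct and nonzero modulo $p$. The rows of the table are the $m=gp$ lines in $\mathbb F_p^2$ with slope in $A$.

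For $i\ne0$ and $c\in\mathbb F_p$, the *bundle* $(i,c)$ consists of the $g$ lines
$$y=\alpha x+i\alpha^2+c,\qquad\alpha\in A.$$
For fixed $i$ the bundles partition the rows. Two lines lie together in at most one bundle, because $\alpha^2\ne\alpha'^2$ for distinct slopes. The lines of the bundle $(i,c)$ with slopes $\alpha$ and $\alpha'$ cross at
$$(-i(\alpha+\alpha'),\ c-i\alpha\alpha').\tag{9}$$
Given $i$, this point determines $\{\alpha,\alpha'\}$ and $c$. In particular, the $\binom g2$ crossings of a bundle are distinct.

*Step 3: the columns of $K$ and $V_1$.* Make the columns of $K$ constant. Give each point of $\mathbb F_p^2$ an independent random address. A line *keeps* one of its points if the address of that point is disjoint from the addresses of all its other points. In column $j\in V_1$, the symbol of a line is the kept point whose address contains $j$, if there is one, and is private otherwise. Within $V_1$, two lines thus agree exactly on the address of their crossing if both keep it, and nowhere otherwise.

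*Step 4: the columns of $V_2$.* In the bundle $(i,c)$, join two lines if the address $e$ of their crossing has $(e,i)\in F$. These edges are independent, and each has probability at least $\delta$ by (8). Put
$$\kappa=\left\lfloor\frac{\log g}{2\log(1/\delta)}\right\rfloor=\Theta\!\left(\frac{\log n}{\log(n/R)}\right),\qquad h=\left\lfloor\frac g{2\kappa}\right\rfloor.$$
Note that $\kappa\to\infty$ and $\delta^\kappa\ge g^{-1/2}$.

Fix $\kappa$ disjoint groups of $2h$ lines in the bundle. Try to build $h$ disjoint cliques, one after another, each taking from every group in turn an unused line joined to the lines it already has. Each choice has at least $h$ candidates and examines only edges not examined before. So the procedure fails with probability at most $g\exp(-h/\sqrt g)=o(1)$.

Call the bundle *good* if the procedure succeeds and the addresses of its crossings are pairwise disjoint. By (7), the second condition fails with probability at most $120g^4/R=o(1)$. In column $i$, give each clique built in a good bundle $(i,c)$ a common symbol of its own. All other symbols in the columns of $V_2$ are private.

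Two lines agree in at most one column $i\in V_2$, and if they do, the address $e$ of their crossing has $e\cup\{i\}\in L$. Every agree set therefore lies between $K$ and a member of the fan. Since the fan is free, the table is admissible.

*Step 5: counting.* Call two lines in a clique of a good bundle a *successful* pair if both keep their crossing and no other point of the plane has the same address. Such a pair exhibits a member $K\cup e\cup\{i\}$ of the fan. This set determines $i$ and the crossing, and hence the pair, by (9).

Condition on the addresses of the crossings of a bundle, and suppose it is good. The other addresses are still independent. By (7), a given pair in one of its cliques is unsuccessful with probability at most
$$2p\cdot120/R+p^2\cdot20n/R^4<1/2.$$
The expected number of successful pairs is therefore at least
$$\tfrac14\,p(p-1)\,h\binom\kappa2=\Omega(p^2g\kappa)=\Omega(mR\kappa).$$
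Some choice of addresses attains this number. $\square$

The last construction uses entries that overlap without being equal. Functional dependencies can forbid this, but independence statements cannot, and this is why $q(n)$ is smaller than $q^*(n)$.

LEMMA 11. *Let $p\ge n$ be prime. Any nonempty family of at most $p^3$ extreme sets with a common core $W$ is exhibited by an admissible box table of width at most $2p^2$.*

PROOF. Regard $V$ as a subset of $\mathbb F_p$. Take one row for each $a\in\mathbb F_p$ and one for each of the $p^2$ affine functions $f:\mathbb F_p\to\mathbb F_p$. List the given sets as $Z(a,f)$, with repetitions if necessary. Each column of $W$ contains a single constant symbol. In a column $i\notin W$, row $a$ has the entry $\{a\}\times\mathbb F_p$, and the entry of row $f$ consists of a private symbol together with
$$\{(a,f(i)): a\in\mathbb F_p,\ i\in Z(a,f)\}.$$

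Any two rows are equal exactly on $W$. Moreover, $O(a,a')=W$ and $O(a,f)=Z(a,f)$. Distinct affine functions agree at no more than one point, so $O(f,f')$ is either $W$ or $W\cup\{i\}$, with $i$ in some $Z(a,f)$. All sets between $W$ and any $Z(a,f)$ are closed, so the table is admissible. $\square$

**8. Upper bounds.** It remains to apply these constructions repeatedly.

THEOREM 12. *We have $\operatorname{tab}(n)=O(N/(n\log n))$ and $\operatorname{box}(n)=O(N/n^2)$.*

PROOF. There are $O(2^{0.98n})$ extreme sets that are not central, and we spend two rows on each.

For the first bound, stack tables one at a time, and let $\mu N$ be the number of central sets not yet exhibited. By (6), $\mu=O(1)$.

While $\mu\ge(\log n)^{-2}$, at least half of these sets are loose, again by (6). Lemma 8 finds among them a free $R$-fan with $R=\Theta(\mu^{1/2}n)$. Lemma 10 applies, and it exhibits new sets at a cost of
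$$O\!\left(\frac{1+|\log\mu|}{\mu^{1/2}\,n\log n}\right)$$
rows each. The steps that begin with $2^{-k}\le\mu<2^{1-k}$ exhibit at most $2^{1-k}N$ new central sets in all. They therefore use $O((1+|k|)2^{-k/2}N/(n\log n))$ rows. Since $k$ is bounded below, the sum over $k$ is $O(N/(n\log n))$.

While $n^{-3/2}\le\mu<(\log n)^{-2}$, Lemmas 8 and 9 exhibit new sets at a cost of $O(1/(\mu^{1/2}n))$ rows each. The $k$th range of $\mu$ now uses $O(2^{-k/2}N/n)$ rows. Here $2^{-k/2}<1/\log n$, so the sum is again $O(N/(n\log n))$. Fewer than $N/n^{3/2}$ sets then remain, and we spend two rows on each.

For the second bound, treat the rigid and the loose sets separately. Let $\mu N/n$ rigid sets remain, so that $\mu=O(1)$ by (6). While $\mu\ge1/n$, case 3 of Lemma 8 and Lemma 9 exhibit new ones at a cost of $O(1/(\mu^{1/2}n))$ rows each. The same summation gives $O(N/n^2)$ rows. Fewer than $N/n^2$ rigid sets then remain, and we spend two rows on each.

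The loose sets have at most $\sum_{k<n/4}\binom nk\le2^{0.82n}$ different cores. Choose a prime $p$ between $n^2$ and $2n^2$. By (6), the loose sets can be divided into $O(N/p^3+2^{0.82n})$ families, each with a common core and at most $p^3$ members. By Lemma 11 they are exhibited with total width $O(N/p+p^22^{0.82n})=O(N/n^2)$. $\square$

THEOREM 13. *There are positive constants $c_1,c_2$ such that, for all large $n$,*
$$c_1\frac{2^n}{n^{5/2}\log n}\le q(n)\le c_2\frac{2^n}{n^{5/2}}.$$
*Moreover,*
$$q^*(n)=\Theta\!\left(\frac{2^n}{n^{3/2}\log n}\right),\qquad\operatorname{arm}(n)=\Theta\!\left(\frac{2^n}{n^{3/2}\log n}\right),$$
*and these two orders are already attained by sets of keys.*

PROOF. The lower bounds are Corollary 5. The upper bounds follow from Theorems 6 and 12, because the bounds of Theorem 12 grow geometrically, so that their sums are of the order of the last term. $\square$

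**9. Summary.** Table 1 lists the worst-case orders of magnitude over $n$ attributes. Its first line, in which entailment is relative to strictly positive models, follows from Geiger and Pearl (1993) and Peña (2009). The other lines are Theorem 13.

TABLE 1
*Size of perfect models*

| Constraints | Quantity | Lower bound | Upper bound |
|---|---|---|---|
| Saturated independence, strictly positive models | Values per attribute | $2$ | $2$ |
| Saturated independence | Values per attribute | $2^n/(n^{5/2}\log n)$ | $2^n/n^{5/2}$ |
| Saturated independence and functional dependencies | Values per attribute | $2^n/(n^{3/2}\log n)$ | $2^n/(n^{3/2}\log n)$ |
| Functional dependencies, or keys alone | Rows of an Armstrong relation | $2^n/(n^{3/2}\log n)$ | $2^n/(n^{3/2}\log n)$ |

We have not closed the factor of $\log n$ in the second line. In the upper bound it comes only from the rigid sets, to which Lemma 10 does not apply; the loose sets can be made cheaper by taking a larger prime in Lemma 11.

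## REFERENCES

- BEERI, C., DOWD, M., FAGIN, R. and STATMAN, R. (1984). On the structure of Armstrong relations for functional dependencies. *J. Assoc. Comput. Mach.* **31** 30–46.
- CHEE, Y. M., ZHANG, H. and ZHANG, X. (2015). Complexity of dependencies in bounded domains, Armstrong codes, and generalizations. *IEEE Trans. Inform. Theory* **61** 812–819.
- DEMETROVICS, J., FÜREDI, Z. and KATONA, G. O. H. (1985). Minimum matrix representation of closure operations. *Discrete Appl. Math.* **11** 115–128.
- DEMETROVICS, J. and GYEPESI, G. (1983). A note on minimal matrix representation of closure operations. *Combinatorica* **3** 177–179.
- ERDŐS, P. and RADO, R. (1960). Intersection theorems for systems of sets. *J. London Math. Soc.* **35** 85–90.
- GEIGER, D. and PEARL, J. (1993). Logical and algorithmic properties of conditional independence and graphical models. *Ann. Statist.* **21** 2001–2021.
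- GRAHAM, R. L. and SLOANE, N. J. A. (1980). Lower bounds for constant weight codes. *IEEE Trans. Inform. Theory* **26** 37–43.
- GUNBY, B., HE, X., NARAYANAN, B. and SPIRO, S. (2022). Antichain codes. arXiv:2212.08406.
- GYSSENS, M., NIEPERT, M. and VAN GUCHT, D. (2014). On the completeness of the semigraphoid axioms for deriving arbitrary from saturated conditional independence statements. *Inform. Process. Lett.* **114** 628–633.
- KATONA, G. O. H., SALI, A. and SCHEWE, K.-D. (2008). Codes that attain minimum distance in every possible direction. *Cent. Eur. J. Math.* **6** 1–11.
- KENIG, B. and SUCIU, D. (2022). Integrity constraints revisited: from exact to approximate implication. *Log. Methods Comput. Sci.* **18**(1). arXiv:1812.09987.
- KLEITMAN, D. J. (1976). Extremal properties of collections of subsets containing no two sets and their union. *J. Combin. Theory Ser. A* **20** 390–392.
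- KLEITMAN, D. J. and WINSTON, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.* **41** 167–172.
- LUBELL, D. (1966). A short proof of Sperner's lemma. *J. Combin. Theory* **1** 299.
- LUPANOV, O. B. (1956). On rectifier and switching-and-rectifier schemes. *Dokl. Akad. Nauk SSSR* **111** 1171–1174.
- PEÑA, J. M. (2009). Faithfulness in chain graphs: the discrete case. *Internat. J. Approx. Reason.* **50** 1306–1313.
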